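# From Safe Policy Adaptation to Supervised Learning: Global Guarantees near a Constraint-mismatched Baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to adapt a stochastic baseline policy, possibly unsafe and sub-optimal, to a cost constraint by searching a policy class within KL divergence $h_D$ of it. This search is non-convex. In an arbitrary episodic environment, we reduce it to weak agnostic supervised learning on $K$ time steps of a trajectory. The reduction requires one-step $\chi^2$ divergences that are bounded and comparable to KL. If the accumulated divergence has an exponential tail under the baseline, $K$ is independent of the horizon $H$. Without that condition, $K$ grows as $\tilde O(\sqrt H)$.

We apply the reduction to Gaussian and softmax policies given by tanh networks with bounded inputs and fixed depth, weight bound and output dimension. For a fixed tail scale and $h_D\ge1$, it uses $H^{O(h_D/\epsilon)}$ baseline episodes, and time polynomial in this number and the input dimension. It returns a history-dependent policy that meets the constraints, and the globally best safe reward of the class in the ball, to within $\epsilon$. No statistical query algorithm has an exponent of smaller order, and returning a memoryless policy is NP-hard.

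## 1 Introduction

Reinforcement learning (RL) systems seldom start from nothing. A controller from an earlier task, or one fitted to demonstrations, is often available. Such a baseline may violate the constraints of the new task, yet a good safe policy may lie close to it.

Yang et al. (2021) built the SPACE algorithm on this idea. SPACE improves a neural policy while projecting it onto a KL ball around the baseline and onto the cost constraint. Its analysis gives convergence to a first-order stationary point of a simplified problem, and the authors identify non-convexity as the obstacle to an optimality guarantee. This leaves a basic question unanswered: *does a nearby baseline make it tractable to match the best safe policy?* A stationary point cannot even tell us whether the ball contains a safe policy.

We answer this question in three stages. First, we allow policies to have negative probabilities. Reward, cost and divergence then have convex surrogates, which a simple rounding rule respects at every horizon. Second, we show that policies near the baseline are approximated by signed policies in which only $K$ time steps interact at once. Third, we find these interactions by boosting a supervised learner. We call the method *Signed Policy Boosting* (SPB).

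There are three results.

**(1) A reduction for general policy classes (Theorem 5.2).** Suppose that one-step $\chi^2$ divergences are bounded and comparable to KL. Then $\epsilon$-optimal safe search in the ball reduces to weakly learning products of $K$ one-step functions. Under an exponential tail condition on the accumulated divergence, $K$ does not depend on $H$. No realizability, completeness, gradient domination or simulator is needed.

**(2) Global guarantees for neural policies (Theorem 5.3).** The required learner exists for tanh networks with bounded inputs and fixed depth, weight bound and output dimension. All layers may vary, and the width is unrestricted. For fixed radius, tail scale and accuracy, the running time is polynomial.

**(3) Hardness (Theorems 6.1 and 6.2).** For $h_D\ge1$ and small $\epsilon$, statistical query algorithms need $H^{\Omega(h_D/\epsilon)}$ resources even for one neuron. An algorithm that must return a memoryless policy faces an NP-hard problem.

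## 2 Related Work

**Safe RL with a baseline.** SPACE extends the local updates of Achiam et al. (2017) and Yang et al. (2020). Wendl et al. (2026) obtain safety throughout learning from a safe prior policy, under regularity assumptions on the environment. Our baseline may be unsafe, and our dynamics are arbitrary.

**Agnostic policy search.** Competing with a policy class can require exponentially many samples in $H$, even with resets (Krishnamurthy et al., 2025). Reusing trajectories (Kearns et al., 1999) estimates many policies at once but leaves a non-convex problem. Known global guarantees use completeness or realizability together with coverage (Kakade & Langford, 2002; Agarwal et al., 2021; Zheng, 2026). This includes the boosting method of Brukhim et al. (2022). Sherman et al. (2025) weaken these conditions to gradient domination over a convex class. Our objective may have poor local optima.

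**Convex relaxations and expansions.** Signed policies relax the sequence form of Koller et al. (1994). The closest algorithms are those of Abbasi-Yadkori et al. (2014) and Banijamali et al. (2019), which optimize signed occupancy measures and round by taking positive parts. The latter competes with state-wise mixtures of finitely many policies whose occupancies overlap strongly. We use the same rounding on histories.

Tang et al. (2020) expand value in powers of the policy difference, with convergence when the per-state distance is of order $1/H$. Our expansion uses martingale cancellation and allows distance $H^{-1/2}$ at every step.

**Tools from supervised learning.** We borrow low-degree approximation from Kalai et al. (2008), boosting by relabeling from Kalai & Kanade (2009), and the update of Frank & Wolfe (1956). Kernel embeddings of sigmoids and networks appear in Shalev-Shwartz et al. (2011), Zhang et al. (2016) and Goel et al. (2017). Our lower bound uses statistical queries (Kearns, 1998) and a planted distribution in the style of Feldman et al. (2015).

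## 3 Problem Formulation

Consider a constrained Markov decision process (CMDP) with horizon $H\ge2$ and arbitrary state and action spaces. An episode has total reward $R\in[0,1]$ and total cost $C\in[0,1]$. Let $P^\pi$ be its law under a possibly history-dependent policy $\pi$. For the baseline $\pi_B$, write $P_B$ and $\mathbb E_B$. Norms of random variables are taken under $P_B$. Define
$$J_R(\pi)=\mathbb E^\pi R,\qquad J_C(\pi)=\mathbb E^\pi C,\qquad J_D(\pi)=\mathrm{KL}(P^\pi\|P_B).$$
For a Markov policy, $J_D(\pi)=\mathbb E^\pi D_\pi$, where $D_\pi=\sum_t\mathrm{KL}(\pi(s_t)\|\pi_B(s_t))$.

The discounted formulation of Yang et al. (2021), with bounded rewards and costs, fits this model after normalization. Terminate with probability $1-\gamma$ per step, report the last step's reward and cost, and truncate at $H\approx\log(1/\epsilon)/(1-\gamma)$.

Let $\Pi$ be a class of Markov policies. For a radius $h_D>0$ and a tail scale $b\in[1,\infty]$, put
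$$\Pi(h_D,b)=\{\pi\in\Pi:\ J_D(\pi)\le h_D,\ \ \mathbb E_B\,e^{D_\pi/b}\le2\}.$$
The case $b=\infty$ is the ball used by SPACE. If the $t$-th term of $D_\pi$ satisfies the tail condition with scale $b_t$, then convexity gives the condition for any $b\ge\sum_tb_t$.

Given $h_C\in[0,1]$, a policy is *safe* if $J_C\le h_C$. Our benchmark $\mathrm{OPT}$ is the supremum of $J_R$ over safe finite mixtures of $\Pi(h_D,b)$. A mixture draws one component at the start of the episode.

The learner can run episodes and sample actions from $\pi_B$. Handling one state or action has unit cost.

**The supervised task.** For $\pi\in\Pi$, define
$$\psi_\pi(s,a)=\frac{d\pi(s)}{d\pi_B(s)}(a)-1,\qquad v_\pi(s)=\mathbb E_{a\sim\pi_B(s)}\psi_\pi(s,a)^2 .$$
A *task of order $K$* is a distribution of examples $(\mathbf x,y)$, with $y\in[-1,1]$ and
$$\mathbf x=\big(s'_1,\dots,s'_i;\ (s_1,a_1),\dots,(s_j,a_j)\big),\qquad i+j\le K.$$
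Here $i,j$ are fixed, and $a_r\sim\pi_B(s_r)$ conditionally on $(s_1,a_1,\dots,s_r)$. The distribution is otherwise arbitrary. The predictor associated with $\pi$ is
$$M_\pi(\mathbf x)=\prod_{r\le i}v_\pi(s'_r)\prod_{r\le j}\psi_\pi(s_r,a_r).$$

## 4 Signed Policy Boosting (SPB)

At each step, SPB draws $A$ independent candidate actions from $\pi_B(s_t)$ and plays the one with index $I_t$. A uniform index reproduces the baseline. From now on, $\mathbb E_B$ includes the candidates and indices.

A *signed policy* is a sequence $f_0=1,f_1,\dots,f_H$. Each $f_t$ depends on the history through $I_t$, and its average over the $A$ values of $I_t$ is $f_{t-1}$. We write $f=f_H$. Its *rounding* $\pi^f$ chooses $I_t$ with probability proportional to $(f_t)_+$.

Fix an accuracy $\epsilon<1/2$ and let $\eta=\epsilon/13$. Using the convex functions
$$\sigma(x)=\eta\log(1+e^{x/\eta}),\qquad u(x)=\int_0^{x_+}\log_+(y/\eta)\,dy,$$
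define
$$F_1(f)=\mathbb E_B[(1-R)\sigma(f)],\quad F_2(f)=\mathbb E_B[C\sigma(f)],\quad F_3(f)=\mathbb E_Bu(f)+1-\log\tfrac1\eta.$$

**Lemma 4.1 (Rounding).** *Write $F=(F_1,F_2,F_3)$ and $J=(1-J_R,J_C,J_D)$. The following inequalities hold coordinatewise.*

*(a) Every bounded signed policy satisfies $J(\pi^f)\le F(f)$.*

*(b) If $\|f-dP^\pi/dP_B\|_{3/2}\le\eta^2$, then $F(f)\le J(\pi)+2\eta$.*

*Proof.* See Appendix A. ∎

We build signed policies from short pieces. A *pattern* $\omega$ consists of times $t_1<\dots<t_j$ and $r_1,\dots,r_i\le t_j$, with $j\ge1$ and $i+j\le K$. It extracts the tuple
$$\mathbf x_\omega=\big(s_{r_1},\dots,s_{r_i};\ (s_{t_1},a_{t_1}),\dots,(s_{t_j},a_{t_j})\big).$$
Let $\mathbf x_\omega^n$ replace the last action by the $n$-th candidate at time $t_j$. For any predictor $g$, set
$$\phi_{\omega,g}=g(\mathbf x_\omega)-\frac1A\sum_{n=1}^Ag(\mathbf x_\omega^n).$$
This averages to zero over $I_{t_j}$. Hence $1$ plus any linear combination of such terms is a signed policy.

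For a target reward $r$, let $G(f)=F(f)-(1-r,h_C,h_D)$. SPB decreases the convex potential
$$\Phi(f)=\eta\log\sum_{i=1}^3e^{G_i(f)/\eta}.$$
Its gradient is the following function of the episode:
$$Y=\lambda_1(1-R)\sigma'(f)+\lambda_2C\sigma'(f)+\lambda_3u'(f),\qquad \lambda=\operatorname{softmax}(G(f)/\eta).$$
One round has three steps. The parameters $A,\ell,N,\nu,\alpha$ are set in Appendix C.

**Step 1.** Estimate $G(f)$ to accuracy $\nu$ on fresh baseline episodes. Substitute the estimate into $\lambda$ to obtain $\hat Y$.

**Step 2.** For each pattern, run the supervised learner on examples made from fresh baseline episodes. With equal probability, an example is $(\mathbf x_\omega,\hat Y/\ell)$ or $(\mathbf x^n_\omega,-\hat Y/\ell)$, with $n$ uniform. Thus
$$\mathbb E[y\,g(\mathbf x)]=\mathbb E_B[\hat Y\phi_{\omega,g}]/(2\ell).\tag{1}$$

**Step 3.** Estimate the correlation $\mathbb E[yg]$ of each returned predictor to accuracy $1/(4N)$. If some estimate is at least $3/(4N)$, use that predictor to set $f'=1-3N\phi_{\omega,g}$. Otherwise set $f'=1$. Update $f\leftarrow(1-\alpha)f+\alpha f'$.

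> **Algorithm 1 (SPB).** For each $r\in\{0,\eta,2\eta,\dots\}\cap[0,1]$, start from $f=1$ and perform $\lceil\alpha^{-1}\log(1/\eta)\rceil$ rounds. Estimate $G(f)$ to accuracy $\eta$, and accept $f$ if all three estimates are at most $11\eta$. Return the rounding of the accepted $f$ with the largest $r$. If none is accepted, report "infeasible".

## 5 A Theoretical Analysis of SPB

**Assumption 1.** There are constants $\beta,c\ge1$ with the following properties.

- **(1.1)** For all $\pi\in\Pi$ and all $s$, $v_\pi(s)\le\beta\min\{1,\mathrm{KL}(\pi(s)\|\pi_B(s))\}$.
- **(1.2)** There is a weak learner for tasks of order $K$. Given $\kappa\in(0,1)$, it uses at most $N=(2^K/\kappa)^c$ examples and returns a $[-1,1]$-valued predictor $g$. Training and evaluation take time polynomial in $N$. If $|\mathbb E[yM_\pi]|\ge\kappa$ for some $\pi\in\Pi$, then $\mathbb E[yg]\ge1/N$ with probability at least $1/2$.

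Both conditions concern only the class and the baseline. The predictor $g$ need not come from a policy. The next lemma determines the order $K$ that is needed.

**Lemma 5.1 (Horizon Collapse).** *Assume (1.1), and put $k_0=\beta h_D/\epsilon+\log(1/\epsilon)$. There is an order*
$$K=\begin{cases}O\big(k_0\,\beta b\log(2\beta b)\big),&b<\infty,\\[2pt] O\big(k_0\sqrt{\beta H}\log(\beta H)\big),&b=\infty,\end{cases}\tag{2}$$
*with the following property. For each $\pi\in\Pi(h_D,b)$, there are a policy $\bar\pi$ and coefficients $c_\omega$ such that $\mathrm{TV}(P^{\bar\pi},P^\pi)\le\eta$, $J_D(\bar\pi)\le h_D$, and*
$$\Big\|\frac{dP^{\bar\pi}}{dP_B}-1-\sum_\omega c_\omega M_\pi(\mathbf x_\omega)\Big\|_{3/2}\le\frac{\eta^2}2,\qquad\sum_\omega|c_\omega|\le(6H)^K .$$

**Theorem 5.2 (Global Guarantee of SPB).** *Let $\epsilon,\delta\in(0,1/2)$, and let Assumption 1 hold at the order $K$ in (2). SPB uses at most $(\beta H)^{O(K)}\operatorname{polylog}(1/\delta)$ baseline episodes and operations, where the implied constant depends only on $c$. The same bound covers executing its output. With probability at least $1-\delta$:*

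*(a) Any returned policy $\hat\pi$ satisfies $J_C(\hat\pi)\le h_C+\epsilon$ and $J_D(\hat\pi)\le h_D+\epsilon$.*

*(b) If some mixture of $\Pi(h_D,b)$ is safe, then a policy is returned, and $J_R(\hat\pi)\ge\mathrm{OPT}-\epsilon$.*

*Proof.* Appendix B proves the lemma, and Appendix C proves the theorem. ∎

Three consequences follow under the same assumptions.

**(1) Exact safety.** Suppose that a policy in $\Pi(h_D,b)$ has cost at most $h_C-\zeta$, for a known $\zeta>0$. Run SPB with threshold $h_C-\epsilon\zeta$ and accuracy $\epsilon\zeta$. Mixing that policy with weight $\epsilon$ into any safe mixture meets the new threshold. The output therefore has $J_C\le h_C$ and $J_R\ge\mathrm{OPT}-2\epsilon$.

**(2) A rule for the radius.** The answer "infeasible" certifies, with confidence $1-\delta$, that $\Pi(h_D,b)$ contains no safe policy. Doubling $h_D$ after each such answer stops no later than the first tested radius that admits one.

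**(3) Risk during training.** Every training episode follows $\pi_B$. Learning incurs the baseline's own violations, but never runs a policy of higher cost.

**Neural policies.** Let $o(s)$ be an observation in the unit ball of $\mathbb R^d$. Consider tanh networks $z(s)\in\mathbb R^p$ with input $o(s)$, a linear output layer and arbitrary width. Each first-layer weight vector has Euclidean norm at most $B$. Each later unit has incoming $\ell_1$ weight at most $B$. Biases have magnitude at most $B$. These networks define two classes.

- *Gaussian:* $\pi_B(s)=\mathcal N(\mu(s),\Sigma(s))$ and $\pi(s)=\mathcal N(\mu(s)+\Sigma(s)^{1/2}z(s),\Sigma(s))$, for arbitrary known $\mu$ and $\Sigma\succ0$.
- *Softmax:* there are $p$ actions, and $\pi(a|s)\propto\pi_B(a|s)e^{z_a(s)}$, for an arbitrary known $\pi_B$.

**Theorem 5.3 (Neural Policies).** *Both classes satisfy Assumption 1 at every order, with an additional factor $d$ in running time. The constants $\beta,c$ depend only on the depth, $B$ and $p$. If these quantities and $b<\infty$ are fixed and $h_D\ge1$, the guarantees of Theorem 5.2 hold in every CMDP with*
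$$H^{O(h_D/\epsilon)}\operatorname{polylog}(1/\delta)\ \text{episodes}\quad\text{and}\quad d\,H^{O(h_D/\epsilon)}\operatorname{polylog}(1/\delta)\ \text{operations}.$$
*For $b=\infty$ and fixed $h_D,\epsilon$, the factor $H^{O(h_D/\epsilon)}$ is replaced by $\exp(\tilde O(\sqrt H))$.*

*Proof.* See Appendix D. ∎

**Comparison to Yang et al. (2021).** Their convergence theorem assumes convex constraint sets in parameter space and concerns stationarity. Theorem 5.3 treats the actual cost and divergence constraints, includes sampling error, and compares with the global optimum over the class in the ball. In exchange, its exponent grows with the radius and its output has memory. The next section gives evidence that both costs are unavoidable.

## 6 Hardness Results

Both results use scalar actions, the baseline $\mathcal N(0,1)$, and the one-neuron policies $\mathcal N(\tanh\langle\theta,o(s)\rangle,1)$ with $\|\theta\|\le1$.

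A *statistical query* specifies any policy and any $[-1,1]$-valued function of an episode. It receives the expectation of that function up to an adversarial error $\nu$. This models methods that use data through bounded averages, such as clipped policy gradients.

**Theorem 6.1 (The Exponent).** *Fix $h_D\ge1$ and $\epsilon\le10^{-4}$. For all large $H$, there is a family of CMDPs with $d\le H$, each having a safe policy in $\Pi(h_D,40)$, with the following property. Suppose that an algorithm makes $n$ statistical queries of tolerance $\nu\le\epsilon$. If, on every member, it returns a policy with $J_C\le h_C+\epsilon$ with probability at least $1/2$, then*
$$(n+1)/\nu^2=\Omega\big(H^{h_D/(10^4\epsilon)}\big).$$

Call a policy *memoryless* if its action distribution depends only on $o(s_t)$.

**Theorem 6.2 (Memoryless Policies).** *Let $h_C=0.08$, and suppose that $\Pi(8,11)$ is promised to contain a safe policy. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm returns, with probability at least $2/3$, an efficiently executable mixture of memoryless policies with $J_C\le h_C+0.4$. This holds even when the CMDP is known.*

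*Proof.* Both theorems are proved in Appendix E. ∎

## 7 Conclusion

For regular policy classes with light-tailed divergence, a nearby baseline limits how many time steps must be learned jointly. For bounded tanh networks, this makes globally near-optimal safe adaptation polynomial-time at each fixed radius, tail scale and accuracy.

Several limitations remain. The exponents are large, and we make no claim about practical performance. The baseline must be stochastic, safety is measured in expectation, and the benchmark excludes policies outside the ball. Theorem 6.1 applies only to statistical query algorithms. We do not know whether polynomial time is possible without the tail condition.

---

# Supplementary Material

**Outline.** Appendices A–C establish the reduction. Appendix D constructs the learner for networks. Appendix E proves the hardness results.

## A Proof of Rounding in Lemma 4.1

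**(a)** Let $Z_t$ be the average of $(f_t)_+$ over $I_t$. Then $Z_t\ge f_{t-1}$. By induction, $\pi^f$ visits only histories with $f_{t-1}>0$, so it is well defined. Its density satisfies
$$L_t=L_{t-1}(f_t)_+/Z_t,\qquad L_0=1.$$
Another induction gives $L_t\le(f_t)_+$. Since $\sigma(x)\ge x_+$, the first two inequalities follow.

For $x\ge0$, direct integration gives
$$0\le u(x)-\big(x\log(x/\eta)-x\big)\le\eta.\tag{3}$$
The function $u$ is nondecreasing and $\mathbb E_BL_H=1$. Hence $F_3(f)\ge\mathbb E_B[L_H\log L_H]$. Discarding the candidates cannot increase KL divergence, so this is at least $J_D(\pi^f)$.

**(b)** Let $L=dP^\pi/dP_B$. The first two bounds follow from $\sigma(f)\le L+|f-L|+\eta$. For the third, (3) gives $F_3(L)\le J_D(\pi)+\eta$. By convexity and Hölder's inequality,
$$F_3(f)-F_3(L)\le\|u'(f)\|_3\,\eta^2.$$
We have $u'(f)\le\log(1/\eta)+\log_+f_+$, $(\log_+x)^3\le2x$ and $\mathbb E_Bf_+\le2$. The right side is therefore at most $(\log(1/\eta)+2)\eta^2\le\eta$. ∎

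## B Proof of Horizon Collapse in Lemma 5.1

Write $\psi_t=\psi_\pi(s_t,a_t)$, $v_t=v_\pi(s_t)$ and $Q_t=\sum_{r\le t}v_r$. By (1.1), $Q_H\le\beta\min\{H,D_\pi\}$. Let $\mathbb E_t$ denote baseline expectation given the history through $s_t$. Then $Q_t$ is known, $\mathbb E_t\psi_t=0$ and $\mathbb E_t\psi_t^2=v_t$.

Let $e_{j,t}$ be the elementary symmetric polynomial of degree $j$ in $\psi_1,\dots,\psi_t$. The density of $\pi$ is $\prod_t(1+\psi_t)=\sum_je_{j,H}$. For $\lambda>0$, put $X_t=\sum_j\lambda^je_{j,t}^2$. The recursion $e_{j,t}=e_{j,t-1}+\psi_te_{j-1,t-1}$ yields
$$\mathbb E_tX_t=(1+\lambda v_t)X_{t-1}.\tag{4}$$

**Step 1: stop the policy.** For a fixed $U>0$, let $\pi^U$ follow $\pi$ while $Q_t\le U$, and follow $\pi_B$ afterwards. Its density $L^U$ is obtained by replacing $\psi_t$ with $\psi_t\mathbf 1\{Q_t\le U\}$. The policies agree until the switch, so
$$J_D(\pi^U)\le h_D,\qquad\mathrm{TV}(P^{\pi^U},P^\pi)\le P^\pi(Q_H>U)\le\beta h_D/U.$$

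Apply (4) to the stopped sequence with $\lambda=2$. The process $X_t/\prod_{r\le t}(1+2v_r)$ is a mean-one martingale, and its denominator is at most $e^{2U}$. Thus $\sum_j2^j\|e^U_{j,H}\|_2^2\le e^{2U}$.

Put $\Delta_t=\psi_t\sum_{j<k}e_{j,t-1}$. The terms of $L^U$ of degree at most $k$ sum to $1+\sum_t\mathbf 1\{Q_t\le U\}\Delta_t$. By Cauchy–Schwarz,
$$\Big\|L^U-1-\sum_t\mathbf 1\{Q_t\le U\}\Delta_t\Big\|_2\le\sum_{j>k}\|e^U_{j,H}\|_2\le2^{-k/2}e^U.\tag{5}$$

**Step 2: randomize the threshold.** Set
$$T=\lceil2\beta h_D/\eta\rceil,\qquad k=2T+2+\lceil2\log_2(4/\eta^2)\rceil=O(k_0).$$
Let $U$ have the Gamma distribution with shape $T+1$ and rate $2$. Then $\mathbb E[1/U]=2/T$, $\mathbb Ee^U=2^{T+1}$, and
$$\chi(q):=\Pr(U\ge q)=e^{-2q}S(q),\qquad S(q)=\sum_{i\le T}\frac{(2q)^i}{i!}.$$
Let $\bar\pi$ draw $U$ and run $\pi^U$. Averaging gives the required TV bound, and convexity gives $J_D(\bar\pi)\le h_D$. By (5), its density $\bar L$ satisfies
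$$\Big\|\bar L-1-\sum_t\chi(Q_t)\Delta_t\Big\|_2\le\eta^2/4.\tag{6}$$

**Step 3: replace $\chi$ by a polynomial.** Take $P=\tilde PS$, where $\tilde P$ is a degree-$m$ approximation to $e^{-2q}$. Define the martingale
$$V_t=\sum_{r\le t}(P-\chi)(Q_r)\Delta_r.$$
We need $\|V_H\|_{3/2}\le\eta^2/4$.

*Case $b<\infty$.* Set $\lambda=1/(12\beta b)$, so that $\mathbb E_Be^{12\lambda Q_H}\le2$. The Laguerre polynomials satisfy $|\mathcal L_i(x)|\le e^{x/2}$ for $x\ge0$. With $z=2/(2+\lambda)$, their generating function gives
$$e^{-2q}=(1-z)\sum_{i\ge0}z^i\mathcal L_i(\lambda q).$$
Let $\tilde P$ be the sum through degree $m$. Its error is at most $e^{-\lambda m/3}e^{\lambda q/2}$. Also, $S(q)\le(4/\lambda)^Te^{\lambda q/2}$. Therefore
$$|P(q)-\chi(q)|\le\epsilon_1e^{\lambda q},\qquad\epsilon_1=(4/\lambda)^Te^{-\lambda m/3}.$$

Let $Z_t=e^{-2\lambda Q_t}X_t$. By (4),
$$Z_{t-1}-\mathbb E_tZ_t=e^{-2\lambda Q_t}X_{t-1}\big(e^{2\lambda v_t}-1-\lambda v_t\big)\ge\lambda v_te^{-2\lambda Q_t}X_{t-1}.$$
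Telescoping gives $\sum_t\mathbb E_B[v_te^{-2\lambda Q_t}X_{t-1}]\le1/\lambda$. Cauchy–Schwarz gives $\mathbb E_t\Delta_t^2\le2\lambda^{1-k}v_tX_{t-1}$.

The weight $e^{-4\lambda Q_t}$ is nonincreasing and is known before $a_t$ is drawn. Cross terms therefore vanish when we expand $e^{-4\lambda Q_t}V_t^2$, and
$$\mathbb E_B[e^{-4\lambda Q_H}V_H^2]\le\epsilon_1^2\sum_t\mathbb E_B[e^{-2\lambda Q_t}\Delta_t^2]\le2\epsilon_1^2\lambda^{-k}.$$
By Hölder's inequality,
$$\|V_H\|_{3/2}\le\big(\mathbb E_B[e^{-4\lambda Q_H}V_H^2]\big)^{1/2}\big(\mathbb E_Be^{12\lambda Q_H}\big)^{1/6}\le2\epsilon_1\lambda^{-k/2}.$$
Thus $m=O(k\lambda^{-1}\log(1/\lambda))$ suffices.

*Case $b=\infty$.* Together, the $\Delta_t$ contain at most $(2H)^k$ products. Successive conditioning bounds the $L^2$ norm of each by $\beta^k$. On $[0,\beta H]$ we have $S\le e^2(\beta H)^T$. It therefore suffices to approximate $e^{-2q}$ on this interval with error $e^{-\Lambda}$, where $\Lambda=O(k\log(\beta H))$.

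On $[0,a]$, the function $e^{-x}$ has a polynomial approximation with error $e^{-\Lambda}$ and degree $O(\sqrt{\max\{a,\Lambda\}\Lambda})$ (Sachdeva & Vishnoi, 2014). Hence $m=O(k\sqrt{\beta H}\log(\beta H))$ suffices.

**Step 4: count the terms.** Put $K=m+T+k$, which satisfies (2). Expanding the powers of $Q_t$ expresses $\sum_tP(Q_t)\Delta_t$ as $\sum_\omega c_\omega M_\pi(\mathbf x_\omega)$.

In both cases, $|P|\le2$ on $[0,1]$. Its shifted Chebyshev coefficients thus have magnitude at most $4$. The absolute monomial coefficients of the $i$-th shifted Chebyshev polynomial sum to at most $6^i$, so those of $P$ sum to at most $5\cdot6^{m+T}$. Consequently,
$$\sum_\omega|c_\omega|\le5(6H)^{m+T}(2H)^k\le(6H)^K.$$
Combining Step 3 with (6) proves the lemma. ∎

## C Proof of the Global Guarantee in Theorem 5.2

**Parameters.** Set
$$\Gamma=(6H)^K,\qquad A=\big\lceil(2\Gamma\beta^K/\eta^2)^2\big\rceil,\qquad\kappa=\frac{\eta}{2\ell\Gamma},$$
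$$N=(2^K/\kappa)^c,\qquad\nu=\frac{\eta^2}{18N\ell},\qquad\alpha=\frac{\eta^2}{(12N\ell)^2}.$$
Here $\ell$ is the least positive integer with $\eta e^\ell\ge1+6N$. It exists because $N$ is polynomial in $\ell$. Since $K\ge\log(1/\eta)$, all parameters and their reciprocals are at most $(\beta H)^{O(K)}$.

Every iterate satisfies $|f-1|\le6N$, so $Y,\hat Y\in[0,\ell]$. There are at most $K^2H^K$ patterns, and every estimated quantity is the mean of a variable bounded by $(\beta H)^{O(K)}$.

Repeat each learner call $O(K\log(\beta H)+\log(1/\delta))$ times. By Hoeffding's inequality and a union bound, the stated budget ensures the following event with probability $1-\delta$: all estimates are accurate, and the learner succeeds at least once whenever its premise holds. We work on this event.

**Part (a).** An accepted $f$ has $G_i(f)\le12\eta$ for all $i$. Lemma 4.1(a) gives the claim, together with
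$$J_R(\pi^f)\ge r-12\eta.\tag{7}$$

**Part (b): a comparator.** Choose a safe mixture with reward at least $\mathrm{OPT}-\eta$. Apply Lemma 5.1 to its components and average. This gives a policy $\bar\pi$ with
$$J_R(\bar\pi)\ge\mathrm{OPT}-2\eta,\qquad J_C(\bar\pi)\le h_C+\eta,\qquad J_D(\bar\pi)\le h_D,$$
and coefficients with $\sum|c_{\omega,\pi}|\le\Gamma$. Define
$$f^*=1+\sum_{\omega,\pi}c_{\omega,\pi}\phi_{\omega,M_\pi}.$$

Given the history through $s_{t_j}$, the variables $M_\pi(\mathbf x^n_\omega)$, $n\le A$, are independent and centered. Each has $L^2$ norm at most $\beta^K$, so their average has norm at most $\beta^K/\sqrt A$. It follows that
$$\|f^*-dP^{\bar\pi}/dP_B\|_{3/2}\le\eta^2,\qquad\|f^*-1\|_1\le3.$$
Fix a grid point $r\in[\mathrm{OPT}-\eta,\mathrm{OPT}]$. Lemma 4.1(b) gives $G_i(f^*)\le4\eta$, and hence $\Phi(f^*)\le6\eta$.

**Progress in one round.** We claim that
$$\mathbb E_B[\hat Y(f'-f^*)]\le\eta.\tag{8}$$
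If Step 3 selects $g$, then $\mathbb E[yg]\ge1/(2N)$. By (1),
$$\mathbb E_B[\hat Y(f'-1)]\le-3\ell\le\mathbb E_B[\hat Y(f^*-1)].$$
If it selects nothing, the learner's premise fails for every pattern. Then (1) gives $|\mathbb E_B[\hat Y(f^*-1)]|\le2\ell\kappa\Gamma=\eta$. This proves (8).

The softmax weights have $\ell_1$ error at most $2\nu/\eta$, so $|Y-\hat Y|\le2\ell\nu/\eta$. Since $\|f'-f^*\|_1\le9N$, (8) gives $\mathbb E_B[Y(f'-f^*)]\le2\eta$. By convexity,
$$\mathbb E_B[Y(f'-f)]\le\Phi(f^*)-\Phi(f)+2\eta\le8\eta-\Phi(f).$$

Both $\sigma'$ and $u'$ are $1/\eta$-Lipschitz, and $|f'-f|\le12N$. Along the segment from $f$ to $f'$, the second derivative of $\Phi$ is almost everywhere
$$\sum_i\lambda_iG_i''+\eta^{-1}\operatorname{Var}_{i\sim\lambda}(G_i')\le2(12N\ell)^2/\eta.$$
The updated iterate $f^+$ therefore satisfies
$$\Phi(f^+)-9\eta\le(1-\alpha)\big(\Phi(f)-9\eta\big).$$

Initially $\Phi(1)\le1+3\eta$. The final iterate thus has $\Phi\le10\eta$ and is accepted. By (7), the returned policy has reward at least $\mathrm{OPT}-13\eta$. ∎

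## D Proof of the Guarantee for Neural Policies in Theorem 5.3

Constants in this section depend only on the depth, $B$ and $p$.

**Condition (1.1).** Each output satisfies $|z_i|\le2B$. In the Gaussian case, $v=e^{\|z\|^2}-1$ and $\mathrm{KL}=\|z\|^2/2$, so $\beta=2e^{4pB^2}$ works. In the softmax case, likelihood ratios are at most $e^{4B}$. The inequality $x\log x-x+1\ge(x-1)^2/(2\max\{1,x\})$ shows that $\beta=2e^{4B}$ works.

It remains to prove (1.2). Composing polynomial approximations layer by layer would give kernel norms that are quasi-polynomial in the inverse error. We keep them polynomial by expanding all layers in one common variable.

**Step 1: tame families.** Let $x=o(s)$ in the Gaussian case, and $x=(o(s),\pi_B(\cdot|s))/\sqrt2$ in the softmax case. Then $\|x\|\le1$. Let $\|\cdot\|_\infty$ denote the supremum over these inputs.

For a power series $f(x)=\sum_j\langle T_j,x^{\otimes j}\rangle$ with symmetric tensors $T_j$, define $\|f\|_*=\sum_j2^j\|T_j\|_F$. This norm is submultiplicative and dominates $\|f\|_\infty$. The feature map $\varphi(x)=(2^{-j-1/2}x^{\otimes j})_{j\ge0}$ satisfies
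$$\|\varphi(x)\|\le1,\qquad\langle\varphi(x),\varphi(x')\rangle=\frac2{4-\langle x,x'\rangle}.$$
It represents $f$ with a weight vector of norm at most $\sqrt2\|f\|_*$.

Call a family of real functions *tame* if there are constants $M,\rho>1$ such that every member has an expansion in real terms
$$f=\sum_{m\ge0}f_m,\qquad\|f_m\|_\infty\le M\rho^{-m},\qquad\|f_m\|_*\le M^{m+1}.\tag{9}$$
Affine functions with bounded Euclidean weights and biases are tame. Bounded $\ell_1$ combinations preserve tameness. So do products, by grouping terms according to their total index.

*Claim.* If a tame family takes values in a compact interval on which $\tau$ is real analytic, then its composition with $\tau$ is tame.

To prove this, rescale the interval to $[-1,1]$. By Bernstein's theorem, the Chebyshev expansion $\tau=\sum_ra_r\mathsf T_r$ has $|a_r|=O(\varrho^{-3r})$ for some $\varrho>1$. On a small complex neighborhood of $[-1,1]$, we have $|\mathsf T_r|\le\varrho^r$. For a large constant $m_0$, the function
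$$\mathcal F(w)=\sum_{m<m_0}f_m+\sum_{m\ge m_0}w^mf_m$$
takes values in that neighborhood whenever $|w|\le\sqrt\rho$. Define
$$\mathcal G(w)=\sum_ra_rw^r\,\mathsf T_r(\mathcal F(w)).$$
Then $\mathcal G(1)=\tau\circ f$, and $\mathcal G$ is analytic and uniformly bounded in $\|\cdot\|_\infty$ on the disk of radius $\min\{\sqrt\rho,\varrho\}>1$.

For $|w|\le1/(2M)$, we have $\|\mathcal F(w)\|_*\le M_1$ for a constant $M_1$. The Chebyshev recurrence gives $\|\mathsf T_r(\mathcal F(w))\|_*\le(2M_1+1)^r$. Hence $\mathcal G$ is also analytic and bounded in $\|\cdot\|_*$ on a smaller disk of constant radius. Cauchy's estimates on the two disks give (9) for its Taylor coefficients. This proves the claim.

By induction on depth, the outputs $z_i$ are tame, with constants independent of $d$ and the width.

**Step 2: one-step functions.** We show that $v_\pi$ is tame, and that for an action feature map $\varphi'$ with $\mathbb E_{\pi_B(s)}\|\varphi'\|^2=1$,
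$$\psi_\pi=\sum_m\langle w_m,\varphi\otimes\varphi'\rangle,\quad\|w_m\|\le M^{m+1},\quad\sup_s\|\langle w_m,\varphi\otimes\varphi'\rangle\|_{L^2(\pi_B(s))}\le M\rho^{-m}.\tag{10}$$

For softmax policies, the normalizer $\sum_a\pi_B(a|s)e^{z_a}$ is tame and lies in $[e^{-2B},e^{2B}]$. Its reciprocal is tame by the claim. So are $v_\pi$ and each $\psi_\pi(\cdot,a)$. Take $\varphi'$ to be the indicator vector of the action.

For Gaussian policies, $v_\pi=e^{\|z\|^2}-1$ is tame. Write $\xi=\Sigma^{-1/2}(a-\mu)$. Using multi-indices $\mathbf n$, the Hermite generating function gives
$$\psi_\pi=\sum_{\mathbf n\ne0}z^{\mathbf n}\,\mathrm{He}_{\mathbf n}(\xi)/\mathbf n!.$$
Take $\varphi'=\big(2^{-(|\mathbf n|+p)/2}\mathrm{He}_{\mathbf n}(\xi)/\sqrt{\mathbf n!}\big)_{\mathbf n}$. Mehler's formula evaluates its kernel in closed form.

Now replace $z$ by $Z(w)=\sum_mw^mz_m$, where the $z_m$ come from (9). The squared $L^2(\pi_B(s))$ norm of the resulting series is $e^{\|Z(w)\|^2}-1$, which is bounded on a disk of radius greater than one. Its squared weight norm is at most $2^{p+1}\exp(2\sum_i\|Z_i(w)\|_*^2)$, which is bounded on a small disk. Cauchy's estimates give (10).

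**Step 3: products.** For a task of order $K$, let $\Psi(\mathbf x)$ be the tensor product of the features of its entries. Successive conditioning gives $\mathbb E\|\Psi\|^2\le1$.

Multiply the expansions (9) and (10), and group by total index $m$. Each group has at most $\binom{m+K-1}{m}$ terms. Each term has weight norm at most $(2M)^{K+m}$ and, again by successive conditioning, $L^2$ norm at most $M^K\rho^{-m}$. Moreover,
$$\binom{m+K-1}{m}\le\rho^{m/2}(1-\rho^{-1/2})^{-K}.$$
Truncation at $m=O(K+\log(1/\kappa))$ therefore gives a vector $w$ with
$$\|M_\pi-\langle w,\Psi\rangle\|_{L^2}\le\kappa/2,\qquad\|w\|\le W=(2^K/\kappa)^{O(1)}.$$

**Step 4: the learner.** If $|\mathbb E[yM_\pi]|\ge\kappa$, then $\mathbf m=\mathbb E[y\Psi]$ has norm at least $\varepsilon_0=\kappa/(2W)$. Let $\hat{\mathbf m}$ be its empirical estimate from $\lceil32/\varepsilon_0^2\rceil$ examples. By Markov's inequality, $\|\hat{\mathbf m}-\mathbf m\|\le\varepsilon_0/4$ with probability at least $1/2$.

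On this event, $g_0=\langle\hat{\mathbf m},\Psi\rangle/\|\hat{\mathbf m}\|$ satisfies $\mathbb E[yg_0]\ge\varepsilon_0/2$ and $\mathbb Eg_0^2\le1$. Clipping at $\pm4/\varepsilon_0$ loses at most $\varepsilon_0/4$ in correlation. Rescaling gives a $[-1,1]$-valued predictor with correlation at least $\varepsilon_0^2/16$.

Training and prediction use only kernel evaluations, each costing $O(Kd)$. This proves (1.2), with $c$ independent of $K$. The complexity bounds follow from (2), since $\log(1/\epsilon)\le h_D/\epsilon$ when $h_D\ge1$. ∎

## E Proof of Hardness in Theorems 6.1 and 6.2

Both constructions amplify a small action mean by repetition. For $\zeta\in(0,1)$, a *block* consists of $n_0=\lceil4/\zeta^2\rceil$ steps, so $4\le n_0\zeta^2\le5$. A policy with constant mean $\pm\zeta$ spends divergence at most $2.5$ in a block. The sum of its actions has the wrong sign with probability less than $0.023$.

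### E.1 Proof of Theorem 6.1

Let $m$ be the largest power of two not exceeding $h_D/(160\epsilon)$. Then $m\ge32$ and $m/30\ge h_D/(10^4\epsilon)$.

**Hidden distributions.** There is a binary linear code $\mathcal K$ of length $m$ and size at most $2^{m/4}$ whose nonzero dual words all have weight greater than $m/30$. Indeed, there are fewer than $2^{0.22m}$ nonzero words of weight at most $m/30$. Each lies in the kernel of a random $(m/4)\times m$ binary matrix with probability $2^{-m/4}$. We write codewords as sign vectors.

For a secret $\mathbf j\in[q]^m$, draw a uniform sign $y$ and a matrix $x\in\{\pm1\}^{m\times q}$. Its entries are independent uniform signs, with one exception. When $y=1$, the string $(x_{t,j_t})_t$ is a uniform codeword with independent bit flips of probability $0.01$. The density relative to uniform $(x,y)$ is
$$p_{\mathbf j}=1+\frac{1+y}2\sum_{S\in\mathcal K^\perp\setminus\{\emptyset\}}0.98^{|S|}\prod_{t\in S}x_{t,j_t}.$$
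Under the uniform law, $p_{\mathbf j}-1$ has squared norm at most $2^m$. Two such functions are orthogonal if their secrets agree in at most $m/30$ positions. Each secret violates this condition with at most $2^mq^{m-m/30}$ secrets. Greedy selection therefore gives an orthogonal family of size at least $q^{m/30}/2^m$.

**The environment.** The state records $x$ and the past actions. Observations lie in $\mathbb R^{1+mq}$. Set $\zeta=\tanh(1/\sqrt{q(m+1)})$.

With probability $1-7\epsilon$, the episode ends immediately with cost $1/2$. Otherwise it enters stages $i=0,\dots,\log_2m$. Stage $i$ shows $e_0/\sqrt q$ for $2^{i+2}$ blocks. The agent passes if its average action is at least $\zeta/2$. Failure ends the episode with cost $1/2$.

After the last stage, each row of $x$ is shown for one block, divided by $\sqrt q$ and placed in its own coordinates. Let $\hat y=1$ if the signs of the $m$ block sums lie within Hamming distance $m/10$ of $\mathcal K$, and let $\hat y=-1$ otherwise. The cost is $\mathbf 1\{\hat y\ne y\}$. Drawing $y$ at the end from its conditional law makes this a CMDP.

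An episode has $O(m^2q)$ steps. We may thus take $q=\Theta(H/m^2)$ and pad with zero observations. Set $h_C=1/2-2\epsilon$.

**A safe policy.** Take $\theta=(e_0+\sum_te_{t,j_t})/\sqrt{m+1}$. In stage $i$, its standardized action sum has mean $\mu_i$, where $16\cdot2^i\le\mu_i^2\le20\cdot2^i$. Its probability of failing some stage is at most
$$\sum_{i\ge0}\Pr\big(\mathcal N(0,1)<-2\cdot2^{i/2}\big)<0.03.$$
If $y=1$, the expected number of errors relative to the codeword is at most $0.033m$. By Markov's inequality, $\hat y$ is wrong with probability at most $0.33$. If $y=-1$, the signs are uniform, and $\hat y$ is wrong with probability at most $2^{(0.25+0.47-1)m}<0.01$. Hence
$$J_C\le\tfrac12-7\epsilon\cdot0.97\cdot0.33\le h_C.$$

This policy always has $D_\pi\le22.5m$, so $J_D\le7\epsilon\cdot22.5m\le h_D$. If no stage is passed, then $D_\pi\le10$. If the last stage passed is $i$, then $D_\pi\le40\cdot2^i$. The baseline passes stage $i$ with probability at most $e^{-\mu_i^2/8}\le e^{-2^{i+1}}$. Therefore
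$$\mathbb E_Be^{D_\pi/40}\le e^{1/4}+\sum_{i\ge0}e^{-2^i}<2.$$

**Counting queries.** Consider the null environment, in which $(x,y)$ is uniform. Every policy has cost exactly $1/2$ there.

For any query, its conditional expectation $g(x,y)\in[-1,1]$ does not depend on the secret. Its mean differs from the null mean by $\langle p_{\mathbf j}-1,g\rangle$. By Bessel's inequality, this difference has magnitude at least $\nu$ for at most $2^m/\nu^2$ secrets in the family.

Let the oracle give the null answer whenever it is valid. Fix the algorithm's randomness and consider its run on null answers. It can succeed for a secret only if one of these $n$ queries, or the cost of the resulting policy, differs from its null value by at least $\nu$. For a uniform secret in the family, the success probability is thus at most
$$\frac{(n+1)4^m}{\nu^2q^{m/30}}.$$
Since $m$ is fixed and $q=\Theta(H/m^2)$, the theorem follows. ∎

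### E.2 Proof of Theorem 6.2

Consider systems of parity equations, each on three distinct variables out of $d$. Håstad (2001) proves that it is NP-hard to distinguish systems in which a $0.99$ fraction can be satisfied from those in which at most a $0.51$ fraction can.

Set $\zeta=\tanh(1/\sqrt d)$. The environment draws a uniform equation and shows the basis vectors of its three variables, each for one block. The cost is one if the signs of the block sums violate the equation, and zero otherwise.

In the first case, let $\theta$ be a good assignment divided by $\sqrt d$. Its cost is at most $0.01+3(0.023)<0.08$, and $D_\pi\le7.5$ on every episode. It is therefore a safe member of $\Pi(8,11)$.

Under a memoryless policy, the three signs are independent given the equation, and the law of each depends only on its variable. Its cost equals the expected fraction of equations violated by a random assignment. In the second case this is at least $0.49$, and the same holds for mixtures.

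Running the supposed algorithm and estimating the cost of its output by simulation distinguishes cost at most $0.48$ from cost at least $0.49$. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
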